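# THE PRECISION NEEDED TO OBSERVE THE PHASE TRANSITION OF COMPRESSIVE SENSING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase transition of $\ell^1$ minimization is measured by running a solver and declaring success when the relative error is below a tolerance $\varepsilon$. We determine how accurate this experiment has to be, for Gaussian matrices with $n$ columns and sparsity proportional to $n$. When the non-zero entries are uniformly distributed, the test gives the right verdict in the transition window for every solver with relative optimality gap $\eta$ if and only if $\sqrt n\,\eta\ll\varepsilon\ll1/\sqrt n$. At the critical scales we compute, with sharp constants, how far the measured transition can move in each direction. For an exact solver we obtain an asymptotic equivalent of the probability of a false success, uniformly over all tolerances. We also find the limit law of the reconstruction error inside the window for arbitrary signals.

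**Key words.** Compressive sensing, Basis pursuit, Phase transition, Critical window, Numerical precision.

**AMS subject classifications.** 60D05, 60F05, 65K05, 90C05, 94A12.

## 1. Introduction

A sparse vector $u\in\mathbb R^n$ can often be recovered from $m<n$ measurements $b=Au$ by solving

$$\min_{x\in\mathbb R^n}\|x\|_1\quad\text{s.t.}\quad Ax=b.\tag{$P_{\ell^1}$}$$

For Gaussian $A$, the probability that the solution $\bar u$ equals $u$ rises from nearly 0 to nearly 1 as $m$ crosses a threshold. To see this numerically, one runs a solver and counts its output $x$ as a success if

$$\mathcal E(x):=\frac{\|x-u\|}{\|u\|}<\varepsilon.\tag{1.1}$$

Tendero, Ciril, Darbon and Serna [13] carry out this experiment with $n=1000$ and non-zero entries uniform on $[-1,1]$. Some standard solvers display the transition for $\varepsilon=10^{-4}$ and lose it for $\varepsilon=10^{-10}$. The authors remark that the required precision is difficult to predict. This is one motivation for their algorithm, which follows a dual trajectory exactly and reaches machine precision.

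We ask what precision the experiment does require. The test can accept a wrong minimizer that lies close to $u$. It can also reject a recoverable signal because the solver stopped early. If the solver guarantees a relative optimality gap $\eta$, we prove that both mistakes are avoided exactly when

$$\sqrt n\,\eta\ll\varepsilon\ll1/\sqrt n.\tag{1.2}$$

The reason is that, in the transition window, the smallest $\ell^1$ norm of a feasible point at a given distance from $u$ converges to a parabola. Its curvature is deterministic and its initial slope is Gaussian.

The threshold was computed by Donoho [6], and is now known for many structured matrices as well [3]. Amelunxen, Lotz, McCoy and Tropp [1] showed that the window has width $O(\sqrt n)$. Goldstein, Nourdin and Peccati [7] found its Gaussian profile. These results concern the event $\bar u=u$ and do not measure the error when recovery fails. The error is the subject of state evolution [2, 10], which describes $\ell^1$ estimators by soft thresholding. That theory gives the limit of the relative error, which is zero throughout the window.

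The closest work that we know on the error near the threshold is by Ramezanali, Mitra and Sengupta [11]. Using the cavity method at $n=\infty$, they predict how the error rises below the threshold and how this depends on the small entries of $u$. The function $\psi$ used below appears there, and their exponent suggests the scale $n^{-1/2}$ in (1.2). They do not treat the finite-size window or inexact solvers. Roulet, Boumal and d'Aspremont [12] relate linear growth of the objective around $u$ to recovery and to solver speed. We need the exact growth at the threshold, where it is random and no longer linear.

**Outline of the paper.** Section 2 states the results, and section 3 gives the propositions that lead to them. Section 4 evaluates the formulas at the sizes used in [13], and section 5 concludes. The proofs are in section 6. Sections 7 and 8 collect notation and quoted theorems.

## 2. A Rule for Choosing the Precision

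The entries of $A\in\mathbb R^{m\times n}$ are independent standard normal variables. The signal $u$ is independent of $A$ and has a fixed support $S$ of size $k$. Its non-zero entries are independent and may be deterministic. In the *uniform model* they are uniform on $[-1,1]$.

Put $\rho=k/n$ and let $Z$ be standard normal. Let $\tau_0>0$ be the unique root of

$$(1-\rho)\,\mathbb E(|Z|-\tau)_+=\rho\tau.\tag{2.1}$$

With $r_0=\mathbb E(|Z|-\tau_0)_+^2$, define

$$\alpha=\rho(1+\tau_0^2)+(1-\rho)r_0,\qquad v^2=(1-\rho)r_0(1+\tau_0^2-r_0),\qquad z=\frac{m-\alpha n}{v\sqrt n}.\tag{2.2}$$

**Throughout the paper, $n\to\infty$ while $\rho$ converges in $(0,1)$ and $z$ converges in $\mathbb R$.** This is the transition window, in which $\mathbb P(\bar u=u)=\Phi(z)+o(1)$ [7].

The amplitudes enter through the functions

$$q(\theta)=\mathbb P(|\theta+Z|\le\tau_0),\qquad\psi(\theta)=\int_{|\theta|}^\infty2wq(w)\,dw,\qquad D(\sigma)=\sum_{i\in S}\mathbb E\,\psi(u_i/\sigma).\tag{2.3}$$

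The function $D$ increases strictly from $D(0)=0$ to $k\psi(0)$. It is a smoothed count of the non-zero entries of size at most about $\sigma$.

**Theorem 2.1 (Arbitrary signals).** *For every sequence of deterministic $k$-sparse signals, uniformly in $\varepsilon>0$,*

$$\mathbb P(\mathcal E(\bar u)<\varepsilon)=\Phi\left(z+\frac{D(\varepsilon\|u\|/\sqrt m)}{v\sqrt n}\right)+o(1).$$

Thus the tolerance acts like $D(\varepsilon\|u\|/\sqrt m)$ extra measurements. For the uniform model we set

$$\beta=1+\frac{\tau_0^2}3,\qquad\kappa=2\rho\tau_0\beta\sqrt{\frac{\rho}{3\alpha}},\qquad\omega=\frac{3\alpha}{\rho\beta}.\tag{2.4}$$

The next estimate has a multiplicative error, so it remains informative for arbitrarily small tolerances.

**Theorem 2.2 (False successes).** *In the uniform model, uniformly in $\varepsilon>0$,*

$$\mathbb P(0<\mathcal E(\bar u)<\varepsilon)=(1+o(1))\left[\Phi\left(z+\frac{\kappa\sqrt n}{v}\,\varepsilon\right)-\Phi(z)\right].$$

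Call $x$ an *$\eta$-solution* if $Ax=b$ and $\|x\|_1\le(1+\eta)\|\bar u\|_1$. Let $P^+$ be the probability that some $\eta$-solution passes the test (1.1), and $P^-$ the probability that all of them pass. These are the extreme success rates of a solver that returns $\eta$-solutions.

**Theorem 2.3 (Inexact solvers).** *In the uniform model, for every $C$, uniformly in $0<\varepsilon\le C/\sqrt n$ and $\eta\ge0$,*

$$P^\pm=\Phi\left(z+\frac{\kappa\sqrt n}{v}\,\varepsilon^\pm\right)+o(1),$$

*where*

$$\varepsilon^+=\varepsilon+\sqrt{\omega\eta},\qquad\varepsilon^-=\begin{cases}\varepsilon-\sqrt{\omega\eta}&\text{if }\varepsilon^2\ge\omega\eta,\\[2pt](\varepsilon^2-\omega\eta)/(2\varepsilon)&\text{if }\varepsilon^2<\omega\eta.\end{cases}$$

**Corollary 2.4 (Required precision).** *In the uniform model, let $\varepsilon>0$ and $\eta\ge0$ depend on $n$. The following are equivalent.*

1. *With probability tending to one, every $\eta$-solution passes (1.1) if $\bar u=u$, and none passes if $\bar u\ne u$.*
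2. *$\sqrt n\,\varepsilon\to0$ and $\sqrt n\,\eta/\varepsilon\to0$.*

*In particular, a suitable tolerance exists if and only if $\eta=o(1/n)$.*

## 3. From Basic Solutions to the Shape of the Objective

We shall recover the objective near $u$ from its Legendre transform, so we introduce a linear tilt. Let $s=\operatorname{sign}(u)$, with $s_i=0$ off $S$. For $|\mu|\le1/2$ consider

$$\min_x\ \|x\|_1+\mu\langle s,x\rangle\quad\text{s.t.}\quad Ax=b.\tag{$P_\mu$}$$

A feasible $x$ is optimal if and only if some $p\in\operatorname{ran}A^T$ satisfies $p-\mu s\in\partial\|\cdot\|_1(x)$.

**Lemma 3.1 (Structure of a failure).** *Almost surely $(P_\mu)$ has a unique solution $u+h$. If $h\ne0$, the support $T$ of $u+h$ has $m$ elements and does not contain $S$. In that case $p$ is unique, and $|p_i-\mu s_i|<1$ off $T$.*

*Proof.* See section 6.1. ∎

Let $\chi,\chi'$ be chi variables with $m+1$ and $n-m+1$ degrees of freedom, independent of each other and of $(A,u)$. Set

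$$\hat\sigma=\|h\|/\chi,\qquad\hat\tau=\chi'/\|p\|,$$

with $\hat\tau=\tau_0$ when $h=0$. These variables act as the noise level and the threshold in the following scalar model.

For $\sigma,\tau>0$ and independent standard normals $Z_i$, independent of $u$, put $\theta_i=u_i/\sigma$ and

$$X_i=\theta_i+Z_i-\tau\mu s_i,\quad I_i=\mathbf 1_{|X_i|>\tau},\quad G_i=\operatorname{clip}(X_i/\tau)+\mu s_i,\quad H_i=Z_i-\tau G_i.\tag{3.1}$$

Then $\theta_i+H_i$ is the soft thresholding of $X_i$. In particular, $H_i=-\theta_i$ when $I_i=0$. We allow $\sigma=0$ by taking $\theta_i=s_i\infty$ on $S$ and $\theta_i=0$ elsewhere. Define

$$N=\sum_iI_i,\qquad F=\sum_iG_iH_i,\qquad W=\sum_{i\in S}\theta_i^2(1-I_i),$$

$$Q=\sum_{i\in S}\theta_iG_i(1-I_i),\qquad L=m+\sum_{i\in S}(G_i^2-1)I_i.$$

Write $(F_S,N_S)$ and $(F_0,N_0)$ for the parts of $(F,N)$ indexed by $S$ and $S^c$. Let

$$\nu_\tau(x,j)=\mathbb P(N_0=j)\,d_j(x),$$

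where $d_j$ is the density of a sum of $j$ independent copies of $|Z|-\tau$, each conditioned to be positive. Thus $\nu_\tau$ is the joint density of $(F_0,N_0)$ on $\{N_0\ge1\}$.

**Proposition 3.2 (Reduction to independent variables).** *Suppose $k+2\le m<n$. For every Borel function $\Psi\ge0$,*

$$\begin{aligned}&\mathbb E\big[\Psi(\hat\sigma,\hat\tau,u,h_S,p_S);\,h\ne0\big]\\&\quad=2\int_0^\infty\!\!\int_0^\infty\mathbb E\big[\Psi(\sigma,\tau,u,\sigma H_S,G_S)\,(LW+Q^2)\,\nu_\tau(-F_S,m-N_S)\big]\frac{d\sigma}{\sigma}\,d\tau.\end{aligned}\tag{3.2}$$

*Proof.* See section 6.2. ∎

On $\{h\ne0\}$, the pair $(\hat\sigma,\hat\tau)$ therefore has the density

$$\Lambda(\sigma,\tau)=2\,\mathbb E\big[(LW+Q^2)\,\nu_\tau(-F_S,m-N_S)\big]$$

with respect to $d\sigma\,d\tau/\sigma$. Fix $a\in\mathbb R$ and use the scaled variables

$$\mu=\frac{av}{2\rho\tau_0^2\sqrt n},\qquad y=\frac{D(\sigma)}{v\sqrt n},\qquad t=\sqrt n(\tau-\tau_0).\tag{3.3}$$

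We write $\hat y,\hat t$ for the values of $y,t$ at $(\hat\sigma,\hat\tau)$. We call $(\sigma,\tau,\mu)=(0,\tau_0,0)$ the *reference point*. Let $\varphi_*$ be the centered Gaussian density on $\mathbb R^2$ whose covariance is $n^{-1}\operatorname{Cov}(F,N-\tau_0F)$ at that point.

**Proposition 3.3 (Density in the window).** *Uniformly for bounded $y>0$ and bounded $t$,*

$$\Lambda(\sigma,\tau)=\sigma D'(\sigma)\Big[\alpha\,\varphi_*\big(\zeta_n(\sigma)-\alpha t,\ v(a-y-z)\big)+o(1)\Big]+O(\varrho(\sigma)),\tag{3.4}$$

*where $\zeta_n(\sigma)=O(1+y)$ does not depend on $t$, and*

$$\varrho(\sigma)=\sum_{i\in S}\mathbb E\big[e^{-\theta_i^2/4};\,|\theta_i|>\log n\big].$$

*Proof.* See section 6.3. ∎

**Proposition 3.4 (Limit law).** *We have $\mathbb P(h=0)=\Phi(z-a)+o(1)$. Moreover, $\hat y\Rightarrow(Z+a-z)_+$ and $\hat t=O_P(1)$.*

*Proof.* See section 6.4. ∎

Theorems 2.1 and 2.2 are deduced from the case $a=0$ in sections 6.5 and 6.6.

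For the rest of this section we work in the uniform model. For $h\in\ker A$ define a scaled error, a linear form and a scaled objective:

$$e(h)=\frac{\kappa\sqrt n}{v}\frac{\|h\|}{\|u\|},\qquad\xi(h)=-\frac{2\beta\langle s,h\rangle}{v\sqrt n},\qquad f(h)=\frac{4\rho\tau_0^2\beta}{v^2}\big(\|u+h\|_1-\|u\|_1\big).$$

With $\mu$ as in (3.3), problem $(P_\mu)$ amounts to maximizing $a\xi-f$ over $\ker A$. Denote the maximizer by $h_a$ and the maximum by $M_n(a)$.

**Lemma 3.5 (Value of the tilted problem).** *For fixed $a$, we have $\xi(h_a)=\hat y+o_P(1)$ and $M_n(a)=\hat y^2/2+o_P(1)$.*

*Proof.* See section 6.7. ∎

**Lemma 3.6 (The error is almost linear).** *Uniformly over the $h\in\ker A$ with $f(h)\le n^{1/4}e(h)$, we have $\xi(h)=(1+o_P(1))\,e(h)$.*

*Proof.* See section 6.8. ∎

Let

$$V_n(r)=\min\{f(h):h\in\ker A,\ e(h)=r\}.$$

Since $f$ is convex and $f(0)=0$, the ratio $V_n(r)/r$ is nondecreasing. Define $Y_n=-\lim_{r\downarrow0}V_n(r)/r$.

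**Proposition 3.7 (The objective is a random parabola).** *We have $Y_n\Rightarrow Z-z$ and, for every $C$,*

$$\sup_{0<r\le C}\left|\frac{V_n(r)}r-\Big(\frac r2-Y_n\Big)\right|\to0\quad\text{in probability}.$$

*Proof.* See section 6.9. ∎

Theorem 2.3 and Corollary 2.4 are read off the sublevel sets of this parabola in section 6.10.

## 4. Consequences for Experiments

The numbers in this section are evaluations of the asymptotic formulas. They are neither simulations nor proved bounds at finite $n$.

For $\rho=0.1$ the constants are

| $\tau_0$ | $\alpha$ | $v$ | $\kappa$ | $\omega$ |
|---|---|---|---|---|
| 1.140 | 0.329 | 0.465 | 0.104 | 6.88 |

With $n=1000$, the transition lies near 329 rows, close to the largest matrices in [13]. Its width $v\sqrt n$ is about 15 rows. For an exact solver, the tolerance moves the transition by about $104\,\varepsilon$ rows. At the center of the window, a fraction of about $2.8\,\varepsilon$ of the trials are false successes.

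For an inexact solver, a smaller tolerance can make the measurement worse. The quantity $\max(|\varepsilon^+|,|\varepsilon^-|)$ is smallest at

$$\varepsilon=\tfrac13\sqrt{\omega\eta},$$

which does not depend on $n$. For $\eta=10^{-8}$ this gives $\varepsilon\approx0.9\cdot10^{-4}$ and a displacement below $0.04$ rows. The same gap with $\varepsilon=10^{-10}$ violates the left inequality of (1.2). This agrees qualitatively with Table 4.1 of [13], where SeDuMi at standard precision displays the transition only for the larger tolerance.

The amplitudes also matter. Since $\log\psi(\theta)\sim-\theta^2/2$, Theorem 2.1 shows that for entries $\pm1$ the critical tolerance is asymptotic to $(\alpha/(\rho\log n))^{1/2}$.

## 5. Conclusion

With uniform amplitudes, a relative optimality gap $o(1/n)$ is necessary and sufficient to guarantee a correct observation of the transition. The tolerance must then satisfy (1.2). Theorems 2.2 and 2.3 quantify the mistakes made otherwise.

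The proofs use independent Gaussian entries. They do not cover the normalization of the columns mentioned in [13], and they give no rates for the $o(1)$ terms.

## 6. Appendix

We first record some identities. Let $e_j=\mathbb E[(|Z|-\tau_0)^j;|Z|>\tau_0]$. Integration by parts gives $e_1=2\varphi(\tau_0)-\tau_0e_0$ and $r_0=e_0-\tau_0e_1$. With (2.1), this yields

$$\alpha=\rho+(1-\rho)e_0\in(\rho,1),\qquad2(1-\rho)\varphi(\tau_0)=\tau_0\alpha.\tag{6.1}$$

In particular, $m-k$ and $n-m$ are of order $n$. At the reference point,

$$\mathbb EF=0,\qquad\mathbb EN=\mathbb E\|H\|^2=\alpha n,\qquad\operatorname{Var}(N-\tau_0F)=v^2n.\tag{6.2}$$

For the last identity, the variance divided by $n$ is $\rho\tau_0^2+(1-\rho)(e_0-2\tau_0e_1+\tau_0^2r_0-r_0^2)$, which simplifies to $v^2$.

Finally, $\int_0^\infty w^2q(w)\,dw=\frac12\int_{-\tau_0}^{\tau_0}(1+x^2)\,dx=\tau_0\beta$. In the uniform model it follows that

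$$D'(\sigma)=2k\int_0^{1/\sigma}w^2q(w)\,dw=(1+o(1))\,2\tau_0\beta k\quad\text{as }\sigma\to0.\tag{6.3}$$

### 6.1. Proof of Lemma 3.1

Condition on $u$. The following statements hold almost surely.

(a) Any $m$ columns of $A$ are linearly independent.

(b) No $p=A^T\lambda$ has $|p_i-\mu s_i|=1$ at $m+1$ indices. Indeed, $m$ of these equations leave finitely many possible $\lambda$, all non-zero and independent of the other columns.

(c) If $|T|<m$ and $S\not\subset T$, then $b\notin\operatorname{ran}A_T$. Indeed, $A_{T^c}u_{T^c}$ is a nondegenerate Gaussian vector independent of $A_T$.

Fix a dual optimal $p$. By complementary slackness, every solution is supported where $|p_i-\mu s_i|=1$. Uniqueness follows from (a) and (b).

If the support $T$ contains $S$, then $A_Th_T=0$ and $h=0$. Otherwise (c) gives $|T|=m$. Then $p_T$ determines $p$, and (b) gives the strict inequalities. ∎

### 6.2. Proof of Proposition 3.2

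For $|T|=m$, the matrix $B=A_T^{-1}A_{T^c}$ has the classical matrix Cauchy law [5]. We need the joint law of a row and a column. Put $c_d=\pi^{-(d+1)/2}\Gamma(\frac{d+1}2)$.

**Lemma 6.1.** *For unit vectors $g\in\mathbb R^m$ and $g'\in\mathbb R^{n-m}$, the law of $(x,x')=(Bg',B^Tg)$ is*

$$\pi c_mc_{n-m}\frac{1+\langle g',x'\rangle^2}{(1+\|x\|^2)^{(m+1)/2}(1+\|x'\|^2)^{(n-m+1)/2}}\,\delta\big(\langle g,x\rangle-\langle g',x'\rangle\big)\,dx\,dx'.$$

*Proof.* By orthogonal invariance, take $g$ and $g'$ to be first canonical vectors. Write $A_T=[w_0\ A_0]$ and let $w_1,\dots,w_{n-m}$ be the columns of $A_{T^c}$. Choose a unit vector $\mathbf n$ orthogonal to $\operatorname{ran}A_0$, as a function of $A_0$. Then

$$x'_j=\frac{\langle\mathbf n,w_j\rangle}{\langle\mathbf n,w_0\rangle},\qquad x_1=x'_1,\qquad(x_2,\dots,x_m)=A_0^+(w_1-x_1w_0).$$

The variables $\langle\mathbf n,w_j\rangle$ are independent standard normals. They are independent of $A_0$ and of the components of the $w_j$ orthogonal to $\mathbf n$. Since $A_0^+\mathbf n=0$, the vectors $x$ and $x'$ are conditionally independent given $x_1$.

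A standard normal vector of $\mathbb R^d$ divided by an independent standard normal variable has density $c_d(1+\|\cdot\|^2)^{-(d+1)/2}$. This applies to $x'$ and to $x_1$. It also applies to $x$, because $(x,-1)$ spans $\ker[A_T\ w_1]$, which is a uniformly distributed line. Multiplying the densities of $x$ and $x'$ and dividing by that of $x_1$ gives the formula. ∎

Condition on $u$. Fix $T$ with $u_{T^c}\ne0$, and fix one of the $2^m$ possible vectors $p_T$. The corresponding primal and dual basic solutions are

$$h_{T^c}=-u_{T^c},\qquad h_T=Bu_{T^c},\qquad p_{T^c}=B^Tp_T.$$

Rescaling Lemma 6.1 shows that $(h_T,p_{T^c})$ has law

$$\pi c_mc_{n-m}\frac{\|p_T\|^2\|u_{T^c}\|^2+\langle p_{T^c},u_{T^c}\rangle^2}{\|h\|^{m+1}\|p\|^{n-m+1}}\,\delta(\langle p,h\rangle)\,dh_T\,dp_{T^c}.\tag{6.4}$$

By Lemma 3.1, the law of the optimal pair on $\{h\ne0\}$ is the sum of these measures over $(T,p_T)$, each restricted to

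$$\operatorname{sign}(u_i+h_i)=p_i-\mu s_i\ \ (i\in T),\qquad|p_i-\mu s_i|<1\ \ (i\notin T).\tag{6.5}$$

Multiply (6.4) by the conditional law of $(\hat\sigma,\hat\tau)$. The factor $\pi c_mc_{n-m}\|h\|^{-m-1}\|p\|^{-(n-m+1)}$ becomes

$$2(2\pi)^{-n/2}\sigma^{-m-1}\tau^{n-m}\exp\left(-\frac{\|h\|^2}{2\sigma^2}-\frac{\tau^2\|p\|^2}2\right)\frac{d\sigma}\sigma\,d\tau.$$

For fixed $\sigma,\tau$, change variables to $\mathbf Z=h/\sigma+\tau p$, so that $d\mathbf Z=\sigma^{-m}\tau^{n-m}dh_T\,dp_{T^c}$. Since $\langle p,h\rangle=0$, the exponential equals $e^{-\|\mathbf Z\|^2/2}$.

Conditions (6.5) say exactly that $\{i:I_i=1\}=T$ and $G_T=p_T$, up to boundaries. On this cell, $H=h/\sigma$ and $G=p$. The numerator in (6.4) is $\sigma^2(LW+Q^2)$, and $\delta(\langle p,h\rangle)=\delta(F)/\sigma$. Cells with $u_{T^c}=0$ have $W=Q=0$ and may be included. Summing over the cells gives the measure

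$$2(LW+Q^2)\,\mathbf 1_{N=m}\,\delta(F)\,(2\pi)^{-n/2}e^{-\|\mathbf Z\|^2/2}\,d\mathbf Z\,\frac{d\sigma}\sigma\,d\tau.$$

At least $m-k\ge2$ indices of $S^c$ have $I_i=1$, and each contributes $|Z_i|-\tau$ to $F$. Integrating over the coordinates in $S^c$ therefore produces $\nu_\tau(-F_S,m-N_S)$. ∎

### 6.3. Proof of Proposition 3.3

*Step 1. Moments.* For every fixed $x>0$,

$$\sum_{i\in S}\mathbb P(|\theta_i|\le x)\le D(\sigma)/\psi(x)=O(\sqrt n).\tag{6.6}$$

Hence, in expectation, all but $o(n)$ indices of $S$ have $I_i=1$ and $G_i=(1+\mu)s_i$. Since $|G_i|\le3/2$ and $|H_i|\le|Z_i|+3\tau/2$, the covariance of $(F_S,N_S)$ is within $o(n)$ of its value at the reference point.

Put $R=\mathbb E\|H\|^2$. Gaussian integration by parts gives $\mathbb E[Z_iH_i]=\mathbb EI_i$, so

$$\mathbb EN-\tau\,\mathbb EF=R.$$

The functions $H_i^2$ and $G_iH_i$ are locally Lipschitz in the parameters. Dropping the index, their derivatives are

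$$\partial_\theta H^2=2\theta(1-I),\qquad\partial_\tau H^2=-2GHI,\qquad\partial_\mu H^2=-2\tau sHI,$$

$$\partial_\theta(GH)=-(G+\theta/\tau)(1-I),\qquad\partial_\mu(GH)=s(H-\tau G)I,$$

$$\partial_\tau(GH)=-G^2I-GH(1-I)/\tau.$$

At $\tau=\tau_0$ and $\mu=0$, integrate in each $\theta_i$ from infinity. Using (6.2) and $\int_x^\infty(1+w/\tau_0)q(w)\,dw\le C\psi(x)$, we obtain

$$R=\alpha n-D(\sigma),\qquad|\mathbb EF|\le CD(\sigma).$$

The derivatives in $\tau$ and $\mu$ are bounded by $C(1+|Z_i|)$. By (6.6), their sums of expectations can be evaluated at the reference point, up to $o(n)$. Thus

$$\partial_\tau R=o(n),\quad\partial_\mu R=2\tau_0^2k+o(n),\quad\partial_\tau\mathbb EF=-\alpha n+o(n),\quad\partial_\mu\mathbb EF=O(n).$$

Let $\zeta_n(\sigma)$ be the value of $\mathbb EF/\sqrt n$ at $(\sigma,\tau_0,\mu)$. It is $O(1+y)$, and

$$\frac{\mathbb EF}{\sqrt n}=\zeta_n(\sigma)-\alpha t+o(1),\qquad\frac{\mathbb EN-\tau_0\mathbb EF-m}{\sqrt n}=v(a-y-z)+o(1).\tag{6.7}$$

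*Step 2. Coordinates outside $S$.* Let $\tau$ range over a compact subset of $(0,\infty)$, and let $m-k\le j\le n-k$. For larger $j$, $\nu_\tau$ vanishes. The density $d_j$ is log-concave, with variance of order $n$ and mean $j\,\mathbb EF_0/\mathbb EN_0$. The binomial variable $N_0$ satisfies

$$\sqrt n\,\mathbb P(N_0=j)\le Ce^{-c|j-\mathbb EN_0|/\sqrt n}.$$

Together with the bound in Theorem 8.3, this gives

$$n\,\nu_\tau(x,j)\le C\exp\left(-c\,\frac{|x-\mathbb EF_0|+|j-\mathbb EN_0|}{\sqrt n}\right).\tag{6.8}$$

When $\tau-\tau_0\to0$, we also have, uniformly in $x$ and $j\ge m-k$,

$$n\,\nu_\tau(x,j)=\varphi_0\left(\frac{x-\mathbb EF_0}{\sqrt n},\frac{j-\mathbb EN_0}{\sqrt n}\right)+o(1).\tag{6.9}$$

Here $\varphi_0$ is the centered Gaussian density with the nonsingular covariance $n^{-1}\operatorname{Cov}(F_0,N_0)$ at $\tau_0$. For $j-\mathbb EN_0=O(\sqrt n)$, this follows from the de Moivre–Laplace theorem for $N_0$, and from the central limit theorem and Theorem 8.3 for $d_j$. For the other $j$, both sides are small by (6.8).

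*Step 3. The weight.* Fix $i\in S$ and condition on a value of $(u_i,Z_i)$ with $I_i=0$ and $|\theta_i|\le\log n$. The $i$th term of $(F_S,N_S)$ is then $O(\log n)$. The other terms are independent with bounded third moments, so Lyapunov's theorem applies to them. Since $\varphi_0$ is bounded and Lipschitz, (6.9) gives

$$n\,\mathbb E[\nu_\tau(-F_S,m-N_S)\mid u_i,Z_i]=\varphi_*\left(\frac{\mathbb EF}{\sqrt n},\frac{\mathbb EN-\tau_0\mathbb EF-m}{\sqrt n}\right)+o(1)\tag{6.10}$$

uniformly. We used that the shear $(F,N)\mapsto(F,N-\tau_0F)$ has determinant one.

For $|\theta_i|\le\log n$,

$$\mathbb P(I_i=0\mid u_i)=\tau\int_{-1}^1\varphi(\tau x+\tau\mu s_i-\theta_i)\,dx=(1+o(1))\,q(\theta_i).$$

For $|\theta_i|>\log n$ and large $n$, both $\theta_i^2\,\mathbb P(I_i=0\mid u_i)$ and $\theta_i^2q(\theta_i)$ are at most $e^{-\theta_i^2/4}$. By (6.8), these terms contribute $O(\varrho(\sigma))$.

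Finally, $L=m(1+O(|\mu|))$. The Cauchy–Schwarz inequality and independence give

$$\mathbb EQ^2\le\tfrac94\,\mathbb EW\Big(1+\sum_{i\in S}\mathbb P(I_i=0)\Big)=o(n)\,\mathbb EW,$$

so $Q^2$ contributes $o(\mathbb EW)$ to $\Lambda$. Since $\sigma D'(\sigma)=2\sum_{i\in S}\mathbb E[\theta_i^2q(\theta_i)]$, formula (3.4) follows from (6.7) and (6.10). ∎

### 6.4. Proof of Proposition 3.4

*Step 1. The atom.* For $a=0$ this step recovers the profile found in [7]. Condition on $u$. Almost surely, $h=0$ if and only if $K\cap\ker A=\{0\}$, where

$$K=\{x:(1+\mu)\langle s,x\rangle+\|x_{S^c}\|_1\le0\}.$$

Take $\sigma=0$ in (3.1). Then

$$F(\tau)=(1+\mu)\langle s,\mathbf Z\rangle-(1+\mu)^2k\tau+\sum_{i\notin S}(|Z_i|-\tau)_+.$$

Suppose $F(\tau^*)=0$ with $\tau^*>0$. At $\tau^*$, the vector $H$ lies in $K$, the vector $\tau^*G$ lies in the polar cone, and they are orthogonal. Hence $H=\Pi_K(\mathbf Z)$. The smallest face containing $H$ spans the vectors supported on $\{i:I_i=1\}$ and orthogonal to $G$. Its dimension is $N(\tau^*)-1$.

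For fixed $t$, the increments of $F$ and $N$ from $\tau_0$ to $\tau_0+t/\sqrt n$ have variance $O(\sqrt n)$. By (6.1), they equal

$$-\alpha t\sqrt n+o_P(\sqrt n)\qquad\text{and}\qquad-\tau_0\alpha t\sqrt n+o_P(\sqrt n).$$

By monotonicity, these expansions are uniform for bounded $t$. Since $F(\tau_0)=O_P(\sqrt n)$, a zero $\tau^*=\tau_0+O_P(n^{-1/2})$ exists with probability tending to one, and

$$N(\tau^*)=N(\tau_0)-\tau_0F(\tau_0)+o_P(\sqrt n).$$

The sum on the right has mean $\alpha n+av\sqrt n+O(1)$ and variance $(1+o(1))v^2n$. The central limit theorem and Theorem 8.1 give $\mathbb P(h=0)=\Phi(z-a)+o(1)$.

*Step 2. The remaining mass.* We have

$$\int_0^\infty\varrho(\sigma)\frac{d\sigma}\sigma=k\int_{\log n}^\infty e^{-w^2/4}\frac{dw}w=o(1).$$

For $0<y_1<y_2$, Proposition 3.3 therefore gives

$$\mathbb P(y_1<\hat y\le y_2,\ |\hat t|\le C)=\int_{y_1}^{y_2}\!\!\int_{-C}^C\alpha v\,\varphi_*\big(\zeta_n-\alpha t,v(a-y-z)\big)\,dt\,dy+o(1).$$

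The second marginal of $\varphi_*$ has variance $v^2$, and $\zeta_n$ is bounded. As $C\to\infty$, the double integral thus tends to $\int_{y_1}^{y_2}\varphi(y+z-a)\,dy$, uniformly in $n$.

As $y_1\downarrow0$ and $y_2\uparrow\infty$, this mass and the atom of Step 1 add up to one. No mass is left elsewhere, which proves both remaining assertions. ∎

### 6.5. Proof of Theorem 2.1

Take $a=0$ and put $\sigma^*=\|h\|/\sqrt m$. Then $\sigma^*=\hat\sigma(1+O_P(n^{-1/2}))$.

Since $\sigma D'(\sigma)=O(n)$ everywhere, $D$ is $O_P(\sqrt n)$ between $\hat\sigma$ and $\sigma^*$. The function $\theta^2q(\theta)$ is bounded and vanishes at infinity, so (6.6) improves the bound on $\sigma D'(\sigma)$ to $o_P(n)$ on that interval. Hence $D(\sigma^*)=D(\hat\sigma)+o_P(\sqrt n)$.

Proposition 3.4 now gives $\mathbb P(D(\sigma^*)<yv\sqrt n)=\Phi(z+y)+o(1)$ for each $y>0$. The mass at zero also converges, so monotonicity makes the estimate uniform in $y>0$. Since $D$ is strictly increasing, the event $\mathcal E(\bar u)<\varepsilon$ equals $\{D(\sigma^*)<D(\varepsilon\|u\|/\sqrt m)\}$. ∎

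### 6.6. Proof of Theorem 2.2

*Step 1. The law of $\hat\sigma$ near zero.* Take $a=0$. On $\{h\ne0\}$ we have $\sqrt m\le\|p\|\le\sqrt n$. Choose a compact interval $\mathcal T\subset(0,\infty)$ that contains a fixed neighborhood of $\tau_0$, and contains $\hat\tau$ whenever $\chi'^2/(n-m)\in[1/2,2]$. This last event is independent of $\hat\sigma$ and has probability $1-o(1)$. Therefore, uniformly in $x$,

$$\mathbb P(0<\hat\sigma<x)=(1+o(1))\int_0^x\!\!\int_{\mathcal T}\Lambda(\sigma,\tau)\,d\tau\,\frac{d\sigma}\sigma.$$

Let $\sigma=O(n^{-1/2})$ and $\tau\in\mathcal T$. From $LW+Q^2\le CnW$ and (6.8),

$$\Lambda\le Ce^{-c|\mathbb EF|/\sqrt n}\,\mathbb E\big[We^{c|F_S-\mathbb EF_S|/\sqrt n}\big]\le Ck\sigma\,e^{-c|\mathbb EF|/\sqrt n}.$$

For the second inequality, expand $W$ and separate the index $i$. The density of $|\theta_i|$ is at most $\sigma$, so $\mathbb E[\theta_i^2(1-I_i)e^{C|\theta_i|}]=O(\sigma)$. The other terms of $F_S$ are independent and uniformly sub-Gaussian.

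For $i\in S$ we have $G_iH_i=s_iZ_i-\tau$ unless $|\theta_i|\le|Z_i|+\tau$. Consequently,

$$\mathbb EF=n\big[(1-\rho)\mathbb E(|Z|-\tau)_+-\rho\tau\big]+O(k\sigma).$$

The bracket vanishes at $\tau_0$ and has derivative at most $-\rho$. Thus $\Lambda\le Ck\sigma e^{-c|t|}$, which allows us to integrate (3.4) over all of $\mathcal T$. Using (6.3) and $\varrho(\sigma)\le k\sigma\int_{\log n}^\infty e^{-w^2/4}dw=o(k\sigma)$, we obtain

$$\mathbb P(0<\hat\sigma<x)=(1+o(1))\left[\Phi\left(z+\frac{2\tau_0\beta kx}{v\sqrt n}\right)-\Phi(z)\right]\tag{6.11}$$

uniformly for $0<x\le C/\sqrt n$.

*Step 2. Return to the relative error.* We have $\mathcal E(\bar u)=\hat\sigma\chi/\|u\|$. Outside the event

$$\mathcal B=\left\{\left|\frac{\chi^2}m-1\right|+\left|\frac{3\|u\|^2}k-1\right|>n^{-1/4}\right\},$$

this equals $(1+o(1))\hat\sigma\sqrt{3\alpha/\rho}$. We must show that $\mathcal B$ is negligible even for very small $\varepsilon$.

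Define $\mathcal B_i$ in the same way, omitting $u_i$ and halving the threshold. For large $n$ it contains $\mathcal B$. It is independent of $u_i$ and has probability at most $Ce^{-c\sqrt n}$.

If $h\ne0$, Lemma 3.1 gives an $i\in S$ with $\bar u_i=0$, and hence $|u_i|\le\|h\|$. Since $\|u\|\le\sqrt k$, it follows that

$$\mathbb P(\mathcal B,\ 0<\mathcal E(\bar u)<\varepsilon)\le\sum_{i\in S}\varepsilon\sqrt k\,\mathbb P(\mathcal B_i)=o(\varepsilon),$$

$$\mathbb P(\mathcal B,\ 0<\hat\sigma<x)\le\sum_{i\in S}x\,\mathbb E[\chi;\mathcal B_i]=o(x).$$

The right side of (6.11) is of order $x\sqrt n$. Applying it with $x=(1\pm o(1))\varepsilon\sqrt{\rho/(3\alpha)}$ proves the theorem for $\varepsilon\le C/\sqrt n$.

For larger $\varepsilon$, the probability lies between its value at $C/\sqrt n$ and $\mathbb P(h\ne0)=1-\Phi(z)+o(1)$. Letting $C\to\infty$ covers this range. ∎

### 6.7. Proof of Lemma 3.5

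Both claims are trivial when $h_a=0$. Otherwise, optimality and $\langle p,h_a\rangle=0$ give

$$M_n(a)=\frac{4\rho\tau_0^2\beta}{v^2}\big((1+\mu)\|u\|_1-\langle p,u\rangle\big).$$

Thus $M_n(a)$ and $\xi(h_a)$ involve only coordinates in $S$, and (3.2) applies.

By Proposition 3.4 it suffices to consider $1/C\le y\le C$ and $|t|\le C$. There $\sigma$ is of order $n^{-1/2}$. In the scalar model, Chebyshev's inequality gives, uniformly on this region,

$$-\langle s,H\rangle=(1+o_P(1))k\tau_0,\qquad\sum_{i\in S}\big((1+\mu)|\theta_i|-\theta_iG_i\big)=(1+o_P(1))\frac{\beta k\sigma}2.\tag{6.12}$$

For the second relation, note that $k\sigma\to\infty$ and that each term has second moment $O(\sigma)$. Its mean is asymptotic to

$$\sigma\int_0^\infty w\,\mathbb E\Big[1-\operatorname{clip}\frac{w+Z}{\tau_0}\Big]dw=\frac\sigma{2\tau_0}\int_0^\infty w^2q(w)\,dw=\frac{\beta\sigma}2.$$

Let $\mathcal B$ be the event that one of the relative errors in (6.12) exceeds a fixed positive number. By (6.8), the integrand of (3.2) restricted to $\mathcal B$ is at most

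$$C\,\mathbb E[W;\mathcal B]\le C(\mathbb EW^2)^{1/2}\,\mathbb P(\mathcal B)^{1/2}=o(\sqrt n),$$

because $\mathbb EW^2=O(k\sigma+k^2\sigma^2)=O(n)$. The region has measure $O(n^{-1/2})$ for $d\sigma\,d\tau/\sigma$. Hence (6.12) transfers to the optimal pair, and on this region

$$\xi(h_a)=(1+o_P(1))\frac{2\tau_0\beta k\hat\sigma}{v\sqrt n},\qquad M_n(a)=(1+o_P(1))\frac{(2\tau_0\beta k\hat\sigma)^2}{2v^2n}.$$

The claims follow from (6.3). ∎

### 6.8. Proof of Lemma 3.6

Since $\|u\|^2=(1+o_P(1))k/3$,

$$e(h)=(1+o_P(1))\frac{2\rho\tau_0\beta}{v\sqrt\alpha}\|h\|.$$

Put $\ell(h)=\langle s,h\rangle+\|h_{S^c}\|_1$. By convexity, $\ell(h)\le\|u+h\|_1-\|u\|_1$. Condition on $s$. It suffices to show that, for fixed $\epsilon\in(0,1)$, the kernel of $A$ misses

$$\Omega=\left\{h:\|h\|=1,\ \ell(h)\le n^{1/3},\ \left|\frac{\langle s,h\rangle}{\sqrt n}+\frac{\rho\tau_0}{\sqrt\alpha}\right|\ge\epsilon\right\}$$

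with probability tending to one.

Take $G,H$ at the reference point. Then $\langle G,h\rangle\le\ell(h)$, so on $\Omega$,

$$\langle\mathbf Z,h\rangle\le\langle H,h\rangle+\tau_0n^{1/3}.$$

The law of large numbers gives $\|H\|^2=(1+o_P(1))\alpha n$ and $\langle s,H\rangle=-(1+o_P(1))\rho\tau_0n$. With probability tending to one, every $h\in\Omega$ is therefore at distance at least $\epsilon/2$ from $H/\|H\|$. This implies $\langle H,h\rangle\le(1-\epsilon^2/8)\|H\|$. Bounding $\langle\mathbf Z,h\rangle$ by $\|\mathbf Z\|$ on the complementary event, we get

$$\mathbb E\max_{h\in\Omega}\langle\mathbf Z,h\rangle\le(1-\epsilon^2/8+o(1))\sqrt m.$$

Theorem 8.2 gives the claim. ∎

### 6.9. Proof of Proposition 3.7

*Step 1. The Legendre transform.* By Proposition 3.4 and Lemma 3.5, the countable family

$$\big(M_n(a),\ \xi(h_a),\ \mathbf 1_{h_a=0}\big)_{a\in\mathbb Q}$$

is tight. From any subsequence, extract one along which it converges in law. By Skorokhod's theorem, we may couple the pairs $(A,u)$ so that this convergence and that of Lemma 3.6 hold almost surely.

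Let $y_a$ be the limit of $\xi(h_a)$. It has the law of $(Z+a-z)_+$, and $M_n(a)\to y_a^2/2$. The limit of $\mathbf 1_{h_a=0}$ is at most $\mathbf 1_{y_a=0}$, and both have mean $\Phi(z-a)$. Hence, almost surely,

$$y_a=0\ \Longrightarrow\ h_a=0\text{ for all large }n.\tag{6.13}$$

Optimality gives $M_n(a')\ge M_n(a)+(a'-a)\xi(h_a)$ for all $a,a'$. For $a<a'$ we obtain in the limit

$$y_a\le\frac{y_{a'}^2-y_a^2}{2(a'-a)}\le y_{a'}.$$

Thus $y_a$ is nondecreasing and, whenever $y_{a'}>0$,

$$\frac{2y_a}{y_a+y_{a'}}\le\frac{y_{a'}-y_a}{a'-a}\le\frac{2y_{a'}}{y_a+y_{a'}}.$$

So $a\mapsto y_a$ extends to a nonnegative 2-Lipschitz function with derivative one wherever it is positive. Almost surely it is not identically zero, since $\Phi(z-a)\to0$ as $a\to\infty$. Therefore

$$y_a=(Y+a)_+$$

for a single random variable $Y$. The identity $\mathbb P(Y\le-a)=\Phi(z-a)$ shows that $Y$ has the law of $Z-z$.

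*Step 2. Lower bounds.* On $\ker A$ we have $f\ge a\xi-M_n(a)$. Lemma 3.6 gives, uniformly in $r>0$,

$$V_n(r)\ge\min\big\{n^{1/4}r,\ (a+o(1))r-M_n(a)\big\}.$$

For fixed $r$, it follows that

$$\liminf V_n(r)\ge\sup_{a\in\mathbb Q}\big[ar-\tfrac12(Y+a)_+^2\big]=\tfrac12r^2-Yr.$$

For rational $a<-Y$, (6.13) gives $M_n(a)=0$ for large $n$. Dividing the same bound by $r$ and letting $r\downarrow0$ yields $\liminf(-Y_n)\ge a$. Hence $\liminf(-Y_n)\ge-Y$.

*Step 3. Upper bound.* Fix $r>0$ and a rational $a$ with $r':=Y+a>r$. Then

$$\xi(h_a)\to r',\qquad f(h_a)=a\xi(h_a)-M_n(a)\to\tfrac12r'^2-Yr'.$$

The Cauchy–Schwarz inequality gives $|\xi|\le Ce$, so $e(h_a)$ stays away from zero. Lemma 3.6 therefore applies to $h_a$, and $e(h_a)\to r'$. By monotonicity,

$$\limsup\frac{V_n(r)}r\le\lim\frac{f(h_a)}{e(h_a)}=\frac{r'}2-Y.$$

Let $r'\downarrow r$. The nondecreasing functions $V_n(r)/r$, extended by $-Y_n$ at zero, thus converge pointwise on $[0,\infty)$ to $r/2-Y$. The limit is continuous, so the convergence is uniform on bounded intervals. Since the initial subsequence was arbitrary, the proposition follows. ∎

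### 6.10. Proofs of Theorem 2.3 and Corollary 2.4

Put

$$r_\varepsilon=\frac{\kappa\sqrt n}v\,\varepsilon,\qquad\gamma=\frac{\kappa^2n}{v^2}\,\omega\eta=\frac{4\rho\tau_0^2\beta}{v^2}\,k\eta.$$

Since $M_n(0)=O_P(1)$, we have $\|\bar u\|_1=(1+o_P(1))k/2$. Hence, for $h\in\ker A$, the point $u+h$ is an $\eta$-solution if and only if $f(h)\le\min f+\gamma_n/2$, where $\gamma_n=(1+o_P(1))\gamma$.

The $\eta$-solutions form a compact convex set. Their scaled errors $e(h)$ therefore fill the interval

$$\mathcal I=\{r\ge0:V_n(r)\le\min V_n+\gamma_n/2\}.$$

Such a solution passes the test exactly when $e(h)<r_\varepsilon$.

To prove uniformity, it suffices to treat sequences along which $r_\varepsilon$, $\gamma$ and $\gamma/r_\varepsilon$ converge in $[0,\infty]$, and $r_\varepsilon^2-\gamma$ has constant sign. As before, we may assume that the convergences in Proposition 3.7 and for $\gamma_n$ hold almost surely, with $Y_n\to Y$. Comparisons with $Y$ below refer to the limits of these sequences. Equality cases have probability zero.

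*Case $Y<0$.* For large $n$, $\min V_n=0$ and $0\in\mathcal I$, so some solution passes. All solutions pass if and only if $r_\varepsilon\notin\mathcal I$, that is,

$$\frac{V_n(r_\varepsilon)}{r_\varepsilon}>\frac{\gamma_n}{2r_\varepsilon}.$$

Proposition 3.7 is uniform down to $r=0$. In the limit, this condition is therefore $Y<(r_\varepsilon^2-\gamma)/(2r_\varepsilon)$.

*Case $Y>0$.* Proposition 3.7 and the monotonicity of $V_n(r)/r$ give $\min V_n\to-Y^2/2$. The endpoints of $\mathcal I$ tend to $(Y-\sqrt\gamma)_+$ and $Y+\sqrt\gamma$. If $Y<\sqrt\gamma$, then $0\in\mathcal I$ for large $n$. In the limit, some solution passes exactly when $Y<r_\varepsilon+\sqrt\gamma$, and all pass exactly when $Y<r_\varepsilon-\sqrt\gamma$.

Combining the cases, the events defining $P^\pm$ become $\{Y<\kappa\sqrt n\,\varepsilon^\pm/v\}$. Since $Y$ has the law of $Z-z$, Theorem 2.3 follows. ∎

For the corollary, assume statement 2. Then $n\eta\to0$ and $\sqrt n\,\varepsilon^\pm\to0$. The events "all pass" and "$\bar u=u$" are both contained in "some solution passes". All three have probability $\Phi(z)+o(1)$, which gives statement 1.

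Conversely, assume statement 1. Applying it to $\bar u$, Theorem 2.2 forces $\sqrt n\,\varepsilon\to0$. Since $P^-=\Phi(z)+o(1)$, Theorem 2.3 then forces $\sqrt n\,\varepsilon^-\to0$. In both cases of the definition of $\varepsilon^-$, we have $\omega\eta/\varepsilon\le\varepsilon+2|\varepsilon^-|$. This gives statement 2.

Finally, if $\eta=o(1/n)$, the choice $\varepsilon=\sqrt\eta+1/n$ satisfies statement 2. ∎

## 7. Glossary of Notation

- **(i)** $\|\cdot\|$ is the Euclidean norm, and $\Pi_K$ is the Euclidean projection onto $K$.
- **(ii)** $A_T$ and $x_T$ keep the columns or entries indexed by $T$. The pseudo-inverse of $A_0$ is $A_0^+$.
- **(iii)** $x_+=\max(x,0)$ and $\operatorname{clip}(x)=\max(-1,\min(1,x))$.
- **(iv)** $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\mathbf Z=(Z_1,\dots,Z_n)$.
- **(v)** $\Rightarrow$ denotes convergence in law. In a limit law, $z$ stands for its limit. The symbols $O_P$ and $o_P$ denote orders in probability.
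- **(vi)** For a non-constant affine function $l$, the measure $\delta(l(x))\,dx$ is surface measure on $\{l=0\}$ divided by $\|\nabla l\|$.
- **(vii)** The positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 8. Mathematical Background

**Theorem 8.1 (Crofton formula and interlacing [1]; see also [7]).** *Let $K\subset\mathbb R^n$ be a polyhedral cone that is not a subspace. Let $d_K$ be the dimension of the face containing $\Pi_K(\mathbf Z)$ in its relative interior. Then*

$$\mathbb P(d_K\le m-1)\le\mathbb P(K\cap\ker A=\{0\})\le\mathbb P(d_K\le m).$$

**Theorem 8.2 (Gordon's inequality [8], with Gaussian concentration).** *Let $\Omega$ be a nonempty closed subset of the unit sphere, with $w=\mathbb E\max_{h\in\Omega}\langle\mathbf Z,h\rangle<\sqrt{m-1}$. Then*

$$\mathbb P(\Omega\cap\ker A\ne\varnothing)\le\exp\big(-(\sqrt{m-1}-w)^2/2\big).$$

**Theorem 8.3 (Log-concave densities [4, 9]).** *There are absolute constants $c,C$ such that every log-concave density on $\mathbb R$ with mean zero and variance one is at most $Ce^{-c|x|}$. If the laws of a sequence of such densities converge to the standard normal law, then the densities converge uniformly to $\varphi$.*
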